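\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{problem}{\bf Problem}
\newtheorem{thm}{\bf Theorem}
\newcommand{\col}{\textnormal{col}}
\allowdisplaybreaks

\begin{document}
\title{Safeguarded learning in pursuit-evasion games: short proofs of safety and boundedness on compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pursuer that learns its strategy online must respect its constraints while it learns. Wang, Zhang, Xu, Wang and Guay proposed a controller for this task, with a safety theorem for two possibly conflicting constraints and an ultimate boundedness theorem for the learning loop. This paper gives short, self-contained proofs of both. As in the original analysis, the players and the obstacle stay in compact sets, the exogenous inputs are bounded, and the sliding variable is nondegenerate. Under the original relative degree and Gram matrix conditions, we show that the barriers, weighted by their control gains, have a sum whose derivative is bounded above on every finite horizon. This proves safety without a case analysis and without the restriction on the gains made in the original proof. Under the original excitation condition and weight projection, ultimate boundedness follows from a linear first-order equation for the critic error, for all positive learning gains.
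\end{abstract}

\section{Introduction}
In a pursuit-evasion (PE) game with obstacles, collision avoidance and a velocity limit may ask for inputs in nearly opposite directions. Reciprocal control barrier functions (CBFs) \cite{ames} encode each constraint by a function that blows up on its boundary. Cohen and Belta \cite{cohen} added the negative input gradient of such a function to a reinforcement learning (RL) policy, which makes safety independent of the convergence of learning. This safeguard was extended to high relative degree in \cite{wang-high} and, more recently, in \cite{shangguan}. The single-barrier arguments in \cite{cohen} and \cite{shangguan} show that the barrier decreases near the boundary, using the divergence of its gradient there.

Wang \emph{et al.} \cite{wang} combined a safeguard with sliding mode control (SMC) and RL in a disturbed PE game with a moving obstacle. Their main safety result \cite[Theorem 2]{wang} states that a position constraint and a velocity constraint are both maintained if a Gram matrix is positive definite where the two boundaries meet. Its proof, the only one we know, differentiates the plain sum of the two barriers and treats three boundary regions separately. The last region needs an angle estimate, a Schur complement, and a choice of gains that is absent from the statement. A bound on the SMC gain is also used, with its proof omitted. Their stability result \cite[Theorem 3]{wang} is proved with a four-term Lyapunov function and three further gain inequalities.

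In this paper, we weight each barrier by its own control gain. The safeguard $u_s$ is then exactly the negative input gradient of the resulting sum $E$, so all the quadratic terms in $\dot E$ combine into $-\lVert u_s\rVert^2$. It suffices to bound $\dot E$ from above, and its sign near the boundary never has to be determined.

The ingredients are classical. Summing barriers is suggested in a footnote of \cite{cohen}, and letting a barrier grow at a limited rate is an idea of \cite{ames}. Completing a square against gradient feedback goes back at least to \cite{sontag}. Lemma \ref{lm:multiplier} adapts the usual proof that a constraint qualification bounds Lagrange multipliers; see \cite{gauvin}. For the learning loop we use the information form of least squares with forgetting \cite[Sec. 8.7]{slotine}, whose gain matrix is bounded as in \cite{kamalapurkar}, and the dissipation identity of nonlinear $H_\infty$ control \cite{schaft}. Each step is proved below, and no lemma of \cite{wang} is invoked.

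For trajectories confined to a compact set, with bounded exogenous inputs, we obtain the following.
\begin{enumerate}
\item The safety theorem of \cite{wang} follows from one identity and one compactness argument (Theorem \ref{thm:safe}). The proof covers all positive safeguard gains and does not need the derivatives of the barriers to diverge.
\item For a nondegenerate sliding variable, including the one chosen in \cite{wang}, the SMC gain is bounded by a single integration (Lemma \ref{lm:gain}).
\item Under the excitation condition and weight projection of \cite{wang}, ultimate boundedness follows from a linear equation, with no inequality among the learning gains (Theorem \ref{thm:uub}).
\end{enumerate}
The finite-time sliding claim \cite[Theorem 1]{wang} is neither used nor reproved.

\emph{\textbf{Notations:}} We write $\lVert\cdot\rVert$ for the Euclidean norm, $\lVert u\rVert_R^2=u^\top Ru$, and $\underline\sigma(\cdot)$ for the least eigenvalue of a symmetric matrix. Lie derivatives are taken in the pursuer's state. The functions $\tanh$ and $\operatorname{sign}$ act componentwise. Relations involving time derivatives hold almost everywhere.

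\section{Preliminaries and problem formulation}
\subsection{Pursuit-evasion model}
The pursuer and the evader have states $z_p,z_e\in\mathbb R^{2n}$, consisting of position and velocity, and obey
\begin{align}
\dot z_p&=f_p(z_p)+g_p(z_p)(u_p+d),\label{eq:pursuer}\\
\dot z_e&=f_e(z_e)+g_e(z_e)u_e,\notag
\end{align}
with locally Lipschitz coefficients and $u_p,u_e,d\in\mathbb R^p$. Put $\xi=z_p-z_e$ and $\mathcal F=f_p(z_p)-f_e(z_e)$. The obstacle is at $x_o(t)\in\mathbb R^n$. The pursuer applies
\begin{align}\label{eq:up}
u_p=u_n+u_r+u_s,
\end{align}
the sum of a nominal term, an SMC term and a safeguard.

\begin{assumption}\label{as:d}
There is a constant $\bar d>0$ with $\lVert d(t)\rVert\le\bar d$.
\end{assumption}

\begin{assumption}\label{as:o}
The path $x_o$ is $\eta$-Lipschitz, and the closure $\Omega_o$ of its range is compact.
\end{assumption}

\begin{assumption}\label{as:e}
The state $z_e$ stays in a compact set $\Omega_e$, and $u_e$ is bounded.
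\end{assumption}

\begin{assumption}\label{as:p}
The state $z_p$ stays in a compact set $\Omega_p$.
\end{assumption}

The first three assumptions are those of \cite{wang}, without the requirement $u_e\in L_2$. Assumption \ref{as:p} is a hypothesis of \cite[Theorem 2]{wang}. In \cite[Theorem 3]{wang} it enters through the compact approximation domain, and the proof there bounds the signals by their suprema over $\Omega_p$.

\subsection{Safe sets}
The constraints are $b_x(z_p,x_o)\ge0$ and $b_v(z_p)\ge0$. The input does not appear in $\dot b_x$, that is, $L_{g_p}b_x=0$. For constants $k,p_1>0$ and $y=(z_p,x_o)$, define
\begin{align*}
h_x(y)&=L_{f_p}b_x-\frac1{4k}\Big\lVert\frac{\partial b_x}{\partial x_o}\Big\rVert^2-k\eta^2+p_1b_x,\\
h_v(y)&=b_v,\qquad \breve\beta_i(y)=L_{g_p}h_i,\quad i\in\{x,v\}.
\end{align*}
The function $h_x$ is called $\phi_{x,1}$ in \cite{wang}. The data are taken smooth enough that $b_x\in C^2$ and $h_x,h_v\in C^1$. Young's inequality and Assumption \ref{as:o} give
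\begin{align}\label{eq:young}
\dot b_x+p_1b_x\ge h_x .
\end{align}
Let $\mathscr C=\{y:h_x\ge0,\ h_v\ge0\}$ and $\mathscr C^I=\{y:h_x>0,\ h_v>0\}$.

\begin{definition}\label{def:regular}
A point $y\in\mathscr C$ is \emph{regular} if the rows $\breve\beta_i(y)$ for which $h_i(y)=0$ are linearly independent.
\end{definition}

The safeguard is defined only on $\mathscr C^I$. We therefore consider any closed-loop solution with $y(t)\in\mathscr C^I$ on an interval $[0,t_m)$, $t_m\le\infty$. All its states except the switched SMC gain are locally absolutely continuous. As in \cite{wang}, existence of solutions for the switched loop is presupposed. The set $\mathscr C^I$ is \emph{forward invariant} if no such solution reaches or approaches its boundary in finite time.

\begin{problem}
Show that \eqref{eq:up} makes $\mathscr C^I$ forward invariant, and that the PE error and the weight errors are ultimately bounded when $u_n$ is learned online.
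\end{problem}

\section{Safety analysis for the PE game}
\subsection{Bound on the adaptive robust control $u_r$}\label{sec:smc}
Let $S:\mathbb R^{2n}\to\mathbb R^m$ be $C^1$ and $\chi=\partial S/\partial z_p$. The sliding variable of \cite{wang} is
\begin{align*}
s(t)={}&S(z_p(t))-S(z_p(0))\\
&-\int_0^t\chi\big(f_p+g_p(u_n+u_s)\big)\,d\tau .
\end{align*}
Thus $s(0)=0$ and $\dot s=\chi g_p(u_r+d)$. Throughout the paper, $s$ is \emph{nondegenerate}: $\chi g_p$ has full row rank on $\Omega_p$. The choice in \cite{wang} is the left inverse $\chi=g_p^\dagger$, for which $\chi g_p=I$. The SMC term is
\begin{align}\label{eq:ur}
u_r=-\mathcal K\tanh(w/\rho),\qquad w=(\chi g_p)^\top s,
\end{align}
and its nonnegative gain follows a law of the type introduced in \cite{plestan}:
\begin{align}
\dot{\mathcal K}&=K_1+K_2\lVert s\rVert &&\text{if }\lVert s\rVert>\varepsilon,\label{eq:out}\\
\mathcal K&=K_3+\mathcal K(t^*)\lVert\theta\rVert &&\text{if }\lVert s\rVert\le\varepsilon.\label{eq:in}
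\end{align}
Here $K_4\dot\theta+\theta=\operatorname{sign}(s)$, and $\rho,\varepsilon,K_1,\dots,K_4>0$. The stored value $\mathcal K(t^*)$ is the limit of the gain from outside the layer $\lVert s\rVert\le\varepsilon$ at the latest entry. Before the first entry it is a preset value $\mathcal K_{\rm in}>0$. It does not matter whether $\theta$ is held or keeps running outside the layer.

\begin{lemma}\label{lm:gain}
Under Assumptions \ref{as:d} and \ref{as:p}, $\mathcal K$ and $u_r$ are bounded by constants that do not depend on $u_n$, $u_s$, $z_p(0)$ or $t_m$.
\end{lemma}

\begin{proof}
Put $r=\lVert s\rVert$. Nondegeneracy and compactness give $\sigma_1r\le\lVert w\rVert\le\sigma_2r$ with $\sigma_1,\sigma_2>0$. Concavity of $\tanh$ on $[0,\infty)$, applied to each component, gives $w^\top\tanh(w/\rho)\ge\lVert w\rVert\tanh(\lVert w\rVert/\rho)$. Since $r\dot r=w^\top(u_r+d)$, we have
\begin{align}\label{eq:r}
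\dot r\le a-b\mathcal K\qquad\text{when }r>\varepsilon,
\end{align}
where $a=\sigma_2\bar d$ and $b=\sigma_1\tanh(\sigma_1\varepsilon/\rho)$.

Suppose $r(t)>\varepsilon$. Let $t_0$ be the last earlier time with $r=\varepsilon$, and put $\mathcal K_0=\mathcal K(t_0^+)$. Multiply \eqref{eq:r} by $K_1+K_2r=\dot{\mathcal K}>0$ and integrate over $(t_0,t)$:
\begin{align*}
0&<\int_\varepsilon^{r(t)}(K_1+K_2r)\,dr\\
&\le\big(\mathcal K(t)-\mathcal K_0\big)\Big(a-\frac b2\big(\mathcal K(t)+\mathcal K_0\big)\Big).
\end{align*}
As $\mathcal K(t)>\mathcal K_0\ge0$, it follows that $\mathcal K(t)<2a/b$.

The filter satisfies $\lVert\theta\rVert\le\bar\theta:=\max\{\lVert\theta(0)\rVert,\sqrt m\}$. Inside the layer, \eqref{eq:in} therefore gives $\mathcal K\le K_3+\bar\theta\max\{\mathcal K_{\rm in},2a/b\}$. Finally, $\lVert u_r\rVert\le\sqrt p\,\mathcal K$.
\end{proof}

\subsection{Analysis of the safeguard control $u_s$}
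For $i\in\{x,v\}$, let $\tilde K_i>0$, and let $B_i\in C^1(0,\infty)$ satisfy
\begin{align}\label{eq:B}
B_i(h_i(y))\ge1/\alpha_i(h_i(y)),\qquad y\in\mathscr C^I,
\end{align}
where $\alpha_i$ is continuous and strictly increasing with $\alpha_i(0)=0$. The matching upper bounds assumed in \cite{wang} are not needed. The safeguard is
\begin{align}\label{eq:us}
u_s=\zeta_x\breve\beta_x^\top+\zeta_v\breve\beta_v^\top,\qquad \zeta_i=-\tilde K_iB_i'(h_i).
\end{align}
Write $\zeta=\col(\zeta_x,\zeta_v)$, and define the energy
\begin{align}\label{eq:E}
E=\tilde K_xB_x(h_x)+\tilde K_vB_v(h_v).
\end{align}

The next lemma says that two large terms in \eqref{eq:us} cannot cancel.

\begin{lemma}\label{lm:multiplier}
Let $Y\subset\mathscr C$ be a compact set of regular points. There is a constant $C$ such that
\begin{align*}
\lVert\zeta\rVert\le C(1+\lVert u_s\rVert)\qquad\text{on }Y\cap\mathscr C^I .
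\end{align*}
\end{lemma}

\begin{proof}
Otherwise there are $y_j\in Y\cap\mathscr C^I$ with $\lVert\zeta(y_j)\rVert>j(1+\lVert u_s(y_j)\rVert)$. Along a subsequence, $y_j\to y\in Y$ and $\zeta(y_j)/\lVert\zeta(y_j)\rVert\to e$, a unit vector. Dividing \eqref{eq:us} by $\lVert\zeta(y_j)\rVert$ and passing to the limit gives $e_x\breve\beta_x(y)+e_v\breve\beta_v(y)=0$. If $h_i(y)>0$, then $\zeta_i(y_j)$ is bounded, so $e_i=0$. Hence the rows with $h_i(y)=0$ are dependent, contrary to regularity.
\end{proof}

\begin{thm}\label{thm:safe}
Suppose Assumptions \ref{as:d}, \ref{as:o} and \ref{as:p} hold and $y(0)\in\mathscr C^I$. Let $u_n$ be bounded, $u_r$ be as in Section \ref{sec:smc}, and $u_s$ be given by \eqref{eq:B}--\eqref{eq:us} with any $\tilde K_x,\tilde K_v>0$. Suppose that, for every $t\ge0$, all points of $\mathscr C\cap(\Omega_p\times\{x_o(t)\})$ are regular. Then for each finite $\tau\le t_m$ there is a constant $c\ge0$ such that
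\begin{align}\label{eq:margin}
\alpha_i\big(h_i(y(t))\big)\ge\frac{\tilde K_i}{E(0)+ct},\quad 0\le t<\tau,\ i\in\{x,v\}.
\end{align}
In particular, $\mathscr C^I$ is forward invariant. If also $b_x(y(0))\ge0$, then $b_x(y(t))>0$ for $t>0$, and regularity is needed only at points where $b_x\ge0$.
\end{thm}

\begin{proof}
The proof is in Appendix \ref{app:safe}.
\end{proof}

\begin{remark}
Theorem \ref{thm:safe} contains \cite[Theorem 2]{wang}. A locally Lipschitz feedback $u_n$ is bounded on $\Omega_p\times\Omega_e$. Where both constraints are active, regularity is equivalent to
\begin{align*}
\begin{bmatrix}\breve\beta_x\breve\beta_x^\top&\breve\beta_x\breve\beta_v^\top\\ \breve\beta_v\breve\beta_x^\top&\breve\beta_v\breve\beta_v^\top\end{bmatrix}\succ0,
\end{align*}
which \cite{wang} assumes near each such point. Where only constraint $i$ is active, regularity means $\breve\beta_i\ne0$, and this is the relative degree assumption of \cite{wang}. Indeed, $\breve\beta_v=L_{g_p}b_v$, while $\breve\beta_x=L_{g_p}L_{f_p}b_x$ because $L_{g_p}b_x$ and its $x_o$-derivatives vanish.
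\end{remark}

The margin \eqref{eq:margin} may shrink as $t\to\infty$. Two additional hypotheses prevent this. They are not needed for Theorem \ref{thm:safe} or Theorem \ref{thm:uub}.

\begin{proposition}\label{pro:uniform}
In Theorem \ref{thm:safe}, suppose also that all points of $Y=\mathscr C\cap(\Omega_p\times\Omega_o)$ are regular, and that $|B_i'(r)|\to\infty$ as $r\downarrow0$ for both $i$. Then $E(t)\le\max\{E_*,E(0)-t\}$ for a constant $E_*$, and $u_s$ is bounded.
\end{proposition}

\begin{proof}
Inequality \eqref{eq:key} of Appendix \ref{app:safe} now holds with one $C$ for all $t$. On $Y\cap\mathscr C^I$, the limit $E\to\infty$ forces $\min_ih_i\to0$, hence $\lVert\zeta\rVert\to\infty$, and hence $\lVert u_s\rVert\to\infty$ by Lemma \ref{lm:multiplier}. So \eqref{eq:key} gives $\dot E\le-1$ whenever $E$ exceeds some $E_*$. The sublevel sets of $E$ in $Y\cap\mathscr C^I$ are compact by \eqref{eq:B}, and $u_s$ is continuous on them.
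\end{proof}

\section{Analysis of the safe robust RL}
\subsection{Learning scheme}
Let $Q$ be continuous and positive definite, $R,T\succ0$ and $\gamma>0$. The running cost and the Hamiltonian are
\begin{align*}
l(\xi,u,u_e)&=Q(\xi)+\lVert u\rVert_R^2-\gamma^2\lVert u_e\rVert_T^2,\\
H(u,u_e)&=l+\nabla V^{\star\top}(\mathcal F+g_pu-g_eu_e).
\end{align*}
As in \cite{wang}, $V^\star(\xi)$ is a $C^1$ positive definite solution of $H(u_n^\star,u_e^\star)=0$, where
\begin{align}\label{eq:opt}
u_n^\star=-\tfrac12R^{-1}g_p^\top\nabla V^\star,\quad
u_e^\star=-\tfrac1{2\gamma^2}T^{-1}g_e^\top\nabla V^\star .
\end{align}
Let $\Omega$ be a compact set containing $0$ and $\Omega_p-\Omega_e$. On $\Omega$, the function $V^\star$ is approximated by $W^\top\vartheta(\xi)$, with a $C^1$ basis $\vartheta$ and a constant ideal weight $W$.

The policies $\hat u_n$ and $\hat u_e$ are obtained from \eqref{eq:opt} by replacing $\nabla V^\star$ with $\nabla\vartheta^\top\hat W_a$ and $\nabla\vartheta^\top\hat W_p$, respectively. The actor and perturber laws of \cite{wang} contain a projection onto a compact set $\mathcal W$. The only property of those laws that we use is
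\begin{align}\label{eq:proj}
\hat W_a(t),\ \hat W_p(t)\in\mathcal W .
\end{align}

Let the index $j=0$ denote evaluation at the current state, and $j=1,\dots,N$ evaluation at sample points in $\Omega_p\times\Omega_e$. At point $j$, put
\begin{align*}
\varphi_j&=\nabla\vartheta\,(\mathcal F+g_p\hat u_n-g_e\hat u_e),& l_j&=l(\xi,\hat u_n,\hat u_e),\\
\delta_j&=\hat W_c^\top\varphi_j+l_j,& \rho_j&=1+\lVert\varphi_j\rVert^2 .
\end{align*}
Given $k_{c1},k_{c2},\beta>0$, let $k_0=k_{c1}$ and $k_j=k_{c2}/N$ for $j\ge1$. The critic law, with $\Gamma(0)\succ0$, is
\begin{align}
\dot{\hat W}_c&=-\Gamma\sum_{j=0}^Nk_j\frac{\varphi_j\delta_j}{\rho_j^2},\label{eq:critic}\\
\dot\Gamma&=\beta\Gamma-\Gamma A\Gamma,\qquad A=\sum_{j=0}^Nk_j\frac{\varphi_j\varphi_j^\top}{\rho_j^2}.\label{eq:Gamma}
\end{align}
The excitation condition of \cite{wang} reads as follows.

\begin{assumption}\label{as:pe}
There is $\lambda_c>0$ such that $\frac1N\sum_{j=1}^N\varphi_j\varphi_j^\top/\rho_j^2\succeq\lambda_cI$ at all times.
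\end{assumption}

\subsection{Safety and boundedness during learning}
\begin{proposition}\label{pro:learning}
Suppose Assumptions \ref{as:d}--\ref{as:p} and \eqref{eq:proj} hold, together with the initial and regularity conditions of Theorem \ref{thm:safe}. Then $u_p=\hat u_n+u_r+u_s$ makes $\mathscr C^I$ forward invariant.
\end{proposition}

\begin{proof}
The policy $\hat u_n$ is continuous on the compact set $\Omega_p\times\Omega_e\times\mathcal W$. It is therefore bounded, and Theorem \ref{thm:safe} applies.
\end{proof}

Put $\tilde W_c=W-\hat W_c$, define $\tilde W_a$ and $\tilde W_p$ likewise, and let $z=\col(\xi,\tilde W_c,\tilde W_a,\tilde W_p)$. We call $z$ \emph{uniformly ultimately bounded} (UUB) if it lies in a fixed ball after a time that depends only on a bound for $\lVert z(0)\rVert$. The residual $\Pi_j=W^\top\varphi_j+l_j$ is a continuous function on $\Omega_p\times\Omega_e\times\mathcal W^2$ and does not involve $\hat W_c$. Let $\bar\Pi$ be the maximum of its absolute value, and let
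\begin{align*}
\mu=\min\{\underline\sigma(\Gamma(0)^{-1}),\ k_{c2}\lambda_c/\beta\}.
\end{align*}

\begin{thm}\label{thm:uub}
Suppose Assumptions \ref{as:d}--\ref{as:pe} hold. Let $u_p=\hat u_n+u_r+u_s$, with weights satisfying \eqref{eq:proj}--\eqref{eq:Gamma}. Then $z$ is UUB for all positive learning gains, and
\begin{align}\label{eq:Wc}
\lVert\tilde W_c(t)\rVert\le\frac{e^{-\beta t}}{\mu}\lVert\Gamma(0)^{-1}\tilde W_c(0)\rVert+\frac{(k_{c1}+k_{c2})\bar\Pi}{2\beta\mu}.
\end{align}
Moreover, let $\varrho\in[0,\infty]$ be an upper bound for $\lVert u_p+d-u_n^\star\rVert_R^2+\gamma^2\lVert u_e\rVert_T^2$ along the solution. For every $\nu>0$,
\begin{align}\label{eq:xi}
V^\star(\xi(t))\le\max\{V_\nu,\ V^\star(\xi(0))-\nu t\},
\end{align}
where $V_\nu=\max\{V^\star(\xi):\xi\in\Omega,\ Q(\xi)\le\varrho+\nu\}$.
\end{thm}

\begin{proof}
The proof is in Appendix \ref{app:uub}.
\end{proof}

\begin{remark}
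The UUB assertion is \cite[Theorem 3]{wang}. The proof there also uses three gain inequalities, a quadratic lower bound on $Q$, and boundedness of $B_i'(h_i(y(t)))$ for all time. None of these is needed here. Our ultimate bound depends on $\mathcal W$, and we do not claim that it is numerically smaller. Estimate \eqref{eq:xi} can improve on $\xi\in\Omega$ only when $\varrho$ is finite. A finite $\varrho$ exists under the hypotheses of Proposition \ref{pro:uniform}.
\end{remark}

\begin{remark}
Safety does not imply Assumption \ref{as:p}. If the velocity constraint keeps one velocity component above $1$, every safe trajectory on $[0,\infty)$ has $\lVert\xi\rVert\to\infty$. Under the other hypotheses of Proposition \ref{pro:uniform} and Theorem \ref{thm:uub}, however, the assumption can be replaced by a level set test. Start with $z_p(0)\in\Omega_p$. Up to the first exit from $\Omega_p$, Lemma \ref{lm:gain} and Proposition \ref{pro:uniform} give a finite $\varrho$ that does not depend on the exit time. Suppose that, with this $\varrho$, the set
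\begin{align*}
\Omega_e+\big\{\xi\in\Omega:V^\star(\xi)\le\max\{V_\nu,V^\star(\xi(0))\}\big\}
\end{align*}
lies in the interior of $\Omega_p$. Then \eqref{eq:xi} excludes an exit.
\end{remark}

\section{Analytical Examples}
Two examples show why the energy is weighted, and why we do not ask it to decrease.

First, take a planar double integrator with position $x_p$ and velocity $v_p$. Let $b_x=[-\frac45,\frac35](x_p-x_o)$ and $b_v=v_{p,1}-v_{\min}$. Then $\breve\beta_x=[-\frac45,\frac35]$ and $\breve\beta_v=[1,0]$, so every point of $\mathscr C$ is regular. Choose $B_i(r)=1/r$, $\tilde K_x=1000$ and $\tilde K_v=10$, the values listed in the simulation of \cite{wang}. At a fixed position, let $v_p$ approach the corner along $h_x=2h_v$, and put $q=h_x^{-2}$. Then $u_s=q\,\col(-760,600)$, and with the other inputs bounded,
\begin{align*}
\frac{d}{dt}(B_x+B_v)&=2072\,q^2+O(q),\\
\dot E&=-937600\,q^2+O(q).
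\end{align*}
The derivative of the plain sum tends to $+\infty$. The argument of \cite{wang} needs the limit $-\infty$, so it cannot dispense with its restriction on the gains.

Second, take $B_i(r)=1/r+\sin(1/r)$. This function lies between $1/(2r)$ and $2/r$, so it meets the hypotheses of \cite[Theorem 2]{wang}. Its derivative vanishes at $r=1/((2j+1)\pi)$ for $j=0,1,\dots$. The corresponding safeguard term thus switches off arbitrarily close to the boundary, and arguments based on $|B_i'|\to\infty$ do not apply. Theorem \ref{thm:safe} covers this barrier.

\section{Conclusion}
For the safeguarded PE game on a compact operating set, safety under the relative degree and Gram matrix conditions reduces to an upper bound on the derivative of the gain-weighted barrier sum. Under excitation and projection, boundedness of the learning loop reduces to a stable linear equation. Neither argument restricts the positive gains.

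\appendices
\section{Proof of Theorem \ref{thm:safe}}\label{app:safe}
By \eqref{eq:pursuer} and \eqref{eq:up}, $\dot h_i=P_i+\breve\beta_iu_s$, where
\begin{align*}
P_i=L_{f_p}h_i+\frac{\partial h_i}{\partial x_o}^{\!\top}\dot x_o+\breve\beta_i(u_n+u_r+d).
\end{align*}
The assumptions and Lemma \ref{lm:gain} give a constant $M$ with $\lVert P\rVert\le M$, where $P=\col(P_x,P_v)$.

The closure $Y$ of $y([0,\tau))$ is a compact subset of $\mathscr C\cap(\Omega_p\times x_o([0,\tau]))$, so its points are regular. Take $C$ from Lemma \ref{lm:multiplier}. By \eqref{eq:us} and \eqref{eq:E},
\begin{align}
\dot E&=-\zeta_x\dot h_x-\zeta_v\dot h_v=-\zeta^\top P-\lVert u_s\rVert^2\notag\\
&\le MC(1+\lVert u_s\rVert)-\lVert u_s\rVert^2\label{eq:key}\\
&\le MC+\tfrac14M^2C^2=:c.\notag
\end{align}
Together with \eqref{eq:B}, this gives $\tilde K_i/\alpha_i(h_i)\le E(t)\le E(0)+ct$, which is \eqref{eq:margin}. Both $h_i$ are thus bounded away from zero on $[0,\tau)$, and the boundary is not approached in finite time.

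Finally, $e^{p_1t}b_x$ is strictly increasing on $[0,t_m)$ by \eqref{eq:young}, independently of regularity. If $b_x(y(0))\ge0$, then $b_x>0$ for $t>0$ and $Y\subset\{b_x\ge0\}$. This proves the last assertion. \hfill$\square$

\section{Proof of Theorem \ref{thm:uub}}\label{app:uub}
Let $G$ solve $\dot G=-\beta G+A$ with $G(0)=\Gamma(0)^{-1}$. Since $A\succeq k_{c2}\lambda_cI$,
\begin{align*}
G(t)\succeq e^{-\beta t}G(0)+(1-e^{-\beta t})\frac{k_{c2}\lambda_c}{\beta}I\succeq\mu I .
\end{align*}
The inverse of $G$ solves \eqref{eq:Gamma}, so $G=\Gamma^{-1}$ by uniqueness. Substituting $\delta_j=\Pi_j-\varphi_j^\top\tilde W_c$ in \eqref{eq:critic} gives $G\dot{\tilde W}_c=-A\tilde W_c+\sum_jk_j\varphi_j\Pi_j/\rho_j^2$. The terms containing $A$ cancel in the product rule, and we obtain
\begin{align*}
\frac{d}{dt}(G\tilde W_c)=-\beta\,G\tilde W_c+\sum_{j=0}^Nk_j\frac{\varphi_j\Pi_j}{\rho_j^2}.
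\end{align*}
As $\lVert\varphi_j\rVert/\rho_j^2\le\frac12$, the sum has norm at most $(k_{c1}+k_{c2})\bar\Pi/2$. Integrating and using $G\succeq\mu I$ yields \eqref{eq:Wc}. The remaining components of $z$ lie in the fixed compact sets $\Omega$ and $W-\mathcal W$. Hence $z$ is UUB.

It remains to prove \eqref{eq:xi}. The Hamiltonian is quadratic in its inputs and vanishes at its stationary point \eqref{eq:opt}, so
\begin{align*}
H(u,u_e)=\lVert u-u_n^\star\rVert_R^2-\gamma^2\lVert u_e-u_e^\star\rVert_T^2 .
\end{align*}
With $u=u_p+d$, this gives $\dot V^\star=H-l\le-Q(\xi)+\varrho$. Whenever $V^\star(\xi)>V_\nu$, we have $Q(\xi)>\varrho+\nu$ and hence $\dot V^\star\le-\nu$. This proves \eqref{eq:xi}. \hfill$\square$

\end{document}
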